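# A Short Regret Proof for Mixture-Greedy: Implicit Exploration from Klein's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of generative models can be more diverse than any of its components, and learning its weights from samples is a multi-armed bandit problem. The main theorem of Dibaei Nia and Farnia (2026) states that *Mixture-Greedy*, which uses no exploration bonus, has $\widetilde O(\sqrt T)$ regret for the log-Vendi score. We prove this theorem from two short lemmas. The first controls the estimation error of an arbitrary sampling rule. The second derives both the continuity of entropy and a lower bound on the greedy weights from Klein's inequality. The proof needs no Fannes–Audenaert inequality, no derivative of a matrix function, and no lower bound on how often an arm is pulled. It covers every warm start admitted by the original analysis, and improves the weight bound from exponentially to polynomially small in the dimension. It also covers the parameters that the original statement allows but its proof excludes, where we show that a polynomial warm start can be necessary.

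## 1 Introduction

Pretrained generators are now plentiful, but drawing samples from them is expensive. When the goal is a diverse output, the best choice may be to randomize among several generators (Rezaei et al., 2025). The learner must then estimate the generators while using them, which is usually handled by an upper confidence bound (UCB) bonus.

Dibaei Nia and Farnia (2026), henceforth DF, argue that the score itself can make this bonus unnecessary. If each generator covers a feature direction that the others nearly miss, entropy maximization keeps all generators in use. Their main result (Theorem 1 of DF) turns this observation into a regret bound for the log-Vendi score.

We keep their mechanism and simplify its proof in two ways. First, we work with the smoothed logarithm $\log(\rho+\tau I)$. One pair of elementary inequalities for this matrix gives everything we need about entropy, including at singular matrices. Second, we bound the cumulative error of the arms that are played. This quantity is small for every sampling rule, and it controls the error of all arms once the weights are bounded below.

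Our contributions are:

- A two-lemma proof of the log-Vendi regret theorem, with explicit constants and a weaker warm-start requirement. The whole proof is Appendix A.
- A short derivation of DF's companion theorem for the Fréchet distance from the same sampling lemma.
- An example showing that a logarithmic warm start cannot cover the entire parameter range of the log-Vendi theorem.

## 2 Related Work

**Online selection of mixtures.** Rezaei et al. (2025) analyze UCB methods for quadratic kernel scores. Berthet and Perchet (2017) optimize convex functions of sampling proportions using optimism. Carrasco and Cholaquidis (2026) treat concave distributional utilities by mirror ascent on a truncated simplex. The closest work is DF, whose argument is the only earlier one we know for this theorem. The model, the assumptions, and the idea of obtaining regret from a lower bound on the weights are theirs. Our comparisons refer to their arXiv version.

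**Greedy bandits.** Greedy rules can succeed when the contexts supply exploration (Kannan et al., 2018; Bastani et al., 2021). Otherwise an unlucky warm start can exclude a good arm forever (Banihashem et al., 2023). Our lower bound adapts the anti-concentration and martingale argument of the latter work. Our sampling lemma is the usual summation of confidence widths from UCB analyses (Slivkins, 2019; Lattimore and Szepesvári, 2020).

**Entropy inequalities.** A maximum-entropy distribution has log loss at most its own entropy against every feasible distribution (Topsøe, 1979; Grünwald and Dawid, 2004). Wu and Farnia (2026) develop the matrix version. We prove a smoothed form of this fact and combine it with a test-matrix bound familiar from variational formulas for relative entropy (Berta et al., 2017). Our continuity estimate is a weak form of those of Fannes (1973) and Audenaert (2007). We prove the forms we use.

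## 3 Preliminaries

### 3.1 Entropy and the Vendi score

A *density matrix* is a positive semidefinite (PSD) $d\times d$ matrix of trace one. Its von Neumann entropy is
$$H(\rho)=-\operatorname{Tr}(\rho\log\rho)\in[0,\log d],$$
with natural logarithms and $0\log0=0$. The Vendi score (Friedman and Dieng, 2023) is $e^{H(\rho)}$, where $\rho$ is the second-moment matrix of unit-norm features.

### 3.2 Standard tools

The upper bounds use three textbook results.

- **Operator monotonicity** (Bhatia, 1997, Chapter V). If $0\prec A\preceq B$, then $\log A\preceq\log B$. If $0\preceq A\preceq B$, then $A^{1/2}\preceq B^{1/2}$.
- **Azuma's inequality** (Azuma, 1967). A sum of $n$ martingale differences, each at most $c$ in absolute value, exceeds $c\sqrt{2nL}$ with probability at most $e^{-L}$.
- **Bounded differences** (McDiarmid, 1989). Suppose a function of $n$ independent variables changes by at most $c$ when one variable changes. Then it exceeds its mean by more than $c\sqrt{nL/2}$ with probability at most $e^{-L}$.

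## 4 Methodology: the greedy rule and its estimation error

There are $m\ge2$ arms, since a single arm gives zero regret. Each arm $i$ has its own i.i.d. sequence $X_{i,1},X_{i,2},\dots$, revealed in order, and these sequences are independent. The loss $F$ on the simplex $\Delta_m$ depends on the arms through the means
$$\Psi_i=\mathbb E\,\Psi(X_{i,1}),$$
where the statistic $\Psi$ takes values in the unit ball of a Euclidean space. Let $\widehat\Psi_{i,n}$ be its average over the first $n$ samples of arm $i$.

A warm start reveals $M\ge1$ samples per arm. Let $n_{t,i}$ count the samples of arm $i$ available before round $t$. Replacing each $\Psi_i$ by $\widehat\Psi_{i,n_{t,i}}$ gives the plug-in loss $\widehat F_t$. Mixture-Greedy chooses
$$\alpha_t\in\arg\min_{\alpha\in\Delta_m}\widehat F_t(\alpha)$$
and pulls an arm $I_t\sim\alpha_t$. Ties may be broken by any rule based on the past. With $\alpha^\star$ a minimizer of $F$, the regret is
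$$\mathrm{Reg}_T=\sum_{t=1}^T\bigl(F(\alpha_t)-F(\alpha^\star)\bigr).$$
Since $\widehat F_t(\alpha_t)\le\widehat F_t(\alpha^\star)$,
$$F(\alpha_t)-F(\alpha^\star)\le2\sup_\alpha\bigl|\widehat F_t(\alpha)-F(\alpha)\bigr|.\tag{1}$$

Fix $T\ge1$ and $\delta\in(0,1)$. Throughout, we write
$$\xi_{t,i}=\|\widehat\Psi_{i,n_{t,i}}-\Psi_i\|,\qquad \xi_t=\max_i\xi_{t,i},$$
$$L=\log\frac{m(T+1)}{\delta},\qquad r=1+\sqrt{2L},\qquad \eta=\frac r{\sqrt M}.$$

## 5 Implicit exploration and regret guarantees

### 5.1 Negative log-Vendi

Given a feature map $\phi$ into $\mathbb R^d$, take $\Psi=\phi\phi^\top$ with the Frobenius norm. Put
$$S_i=\Psi_i,\qquad S_\alpha=\sum_i\alpha_iS_i,\qquad F(\alpha)=-H(S_\alpha).$$
The following assumptions are those of DF.

**Assumption 1 (Normalization).** Every feature vector $\phi(x)$ has unit norm.

**Assumption 2 (Innovation).** For some $0<\nu_0\le1$ and $0\le\varepsilon_0<\nu_0/8$, each arm $i$ has a unit vector $v_i$ with
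$$v_i^\top S_iv_i\ge\nu_0,\qquad \sum_{j\ne i}v_i^\top S_jv_i\le\varepsilon_0.$$

**Theorem 1 (Log-Vendi regret).** *Under Assumptions 1 and 2, there are $M=M(d,m,\nu_0,\varepsilon_0,T,\delta)$ and $C=C(d,m,\nu_0,\varepsilon_0)$ such that, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le C\Bigl(1+\sqrt{\log\tfrac{m(T+1)}{\delta}}\Bigr)\sqrt T\,(1+\log T).\tag{2}$$
*More precisely:*

*(i) Suppose $M$ is such that $\eta<\nu_0$ and*
$$\gamma:=(2d)^{-1/(\nu_0-\eta)}-\varepsilon_0-\eta>0.$$
*Then (2) holds with $C=2d+9\sqrt{dm}/\gamma$. On the same event, $\alpha_{t,i}\ge\gamma$ for all $i$ and all $t\le T$.*

*(ii) For any $\varepsilon_0$ and any $M\ge T$, (2) holds with $C=2d+3\sqrt d$.*

*Proof.* See Appendix A. ∎

Part (i) is the implicit exploration statement. The quantity $\gamma$ is continuous and decreasing in $\eta$. Hence, if $\varepsilon_0<(2d)^{-1/\nu_0}$, it is positive at some $\eta_0=\eta_0(d,\nu_0,\varepsilon_0)\in(0,\nu_0)$. Every $M\ge r^2/\eta_0^2$ then works with one constant $C$, so a warm start of order $\log(m(T+1)/\delta)$ suffices.

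**Remark 1 (Part (i) contains the version in DF's appendix).** In our notation, DF's proof requires $\eta\le\nu_0/8$, a further condition for entropy continuity, and
$$\varepsilon_0+2(m-1)\eta<\exp\Bigl(-1-\frac{d/e+\log m}{\nu_0-2\eta}\Bigr).\tag{3}$$
Since $\log(2d)\le d/e+\log m$, condition (3) implies $\varepsilon_0+\eta<e^{-1}(2d)^{-1/(\nu_0-\eta)}$. Therefore
$$\gamma\ge\tfrac12(2d)^{-8/(7\nu_0)}.$$
Part (i) thus applies to every warm start they admit, with a constant polynomial in $d$ for fixed $\nu_0$.

Assumption 2 also allows values of $\varepsilon_0$ for which no $M$ satisfies (3). Part (ii) completes the stated theorem by relying on the warm start alone. The next result shows that a polynomial warm start is unavoidable in this generality.

**Proposition 1 (Warm-start lower bound).** *Let $d=242$, $m=2$, $\nu_0=1/2$ and $\varepsilon_0=1/32$. There are constants $c,M_0>0$ with the following property. For each $M\ge M_0$, some instance satisfying Assumptions 1 and 2 has, with probability at least $c$, $\mathrm{Reg}_T\ge cT/M$ for all $T$.*

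*Proof.* See Appendix C. ∎

For fixed $\delta<c$, no choice with $M_0\le M=o(\sqrt T/\log^{3/2}T)$ can therefore guarantee (2) for these parameters.

### 5.2 Comparison with the original proof

Both proofs use (1), concentration of empirical means, and operator monotonicity. The other steps change as follows.

| Task | DF | This paper |
|---|---|---|
| Entropy continuity | Fannes–Audenaert, then a modulus valid for small errors | Subtract the two inequalities in (5) and apply Cauchy–Schwarz |
| Lower bound on weights | Differentiate along a transfer from a heavy arm, then estimate the two arms separately | Apply the same two inequalities and one rank-one test |
| Summing the errors | Show that every arm's count grows linearly, uniformly in time | Sum over the pulls, for any sampling rule |

**Remark 2.** The new weight bound also repairs a step. DF use
$$\operatorname{Tr}(\sigma\log\rho)\le(v^\top\sigma v)\,v^\top(\log\rho)v,$$
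which is false for general density matrices. Take $\sigma=\operatorname{diag}(1,0)$, $\rho=\operatorname{diag}(1-x,x)$ and $v=(1,1)/\sqrt2$. As $x\downarrow0$, the left side tends to $0$ and the right side to $-\infty$.

### 5.3 Fréchet distance

Let arm $i$ produce embeddings $Z\in\mathbb R^d$ with covariance $\Sigma_i$. Write $\mu_\alpha,\Sigma_\alpha$ for the mean and covariance of the mixture. For fixed reference moments $\mu_0,\Sigma_0$, set
$$F(\alpha)=\|\mu_\alpha-\mu_0\|^2+\operatorname{Tr}(\Sigma_\alpha+\Sigma_0)-2h(\Sigma_\alpha),\qquad h(\Sigma)=\operatorname{Tr}\bigl[(\Sigma_0^{1/2}\Sigma\Sigma_0^{1/2})^{1/2}\bigr].$$

**Assumption 3 (Boundedness, nondegeneracy and margin).** There are $B,\nu,\gamma_0,\Delta_0>0$ such that every arm has $\|Z\|\le B$ almost surely and $\Sigma_i\succeq\nu I$. Moreover, $F(\alpha)\ge F(\alpha^\star)+\Delta_0$ whenever $\min_i\alpha_i\le\gamma_0$.

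These are DF's three conditions. We take $B$ large enough that also $\|\mu_0\|\le B$ and $\operatorname{Tr}\Sigma_0\le B^2$. This is automatic if the reference data obey the embedding bound. Otherwise it records a dependence on the reference moments that DF do not list.

**Theorem 2 (Fréchet regret).** *Let $K=\sqrt2B^2(\sqrt d+2+6B^2/\nu)$. Under Assumption 3, if $M>r^2\max\{1,4K^2/\Delta_0^2\}$, then with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le\frac{9K\sqrt m}{\gamma_0}\,(1+\sqrt L)\sqrt T.$$

*Proof.* See Appendix B. ∎

## 6 Conclusion and Limitations

The regret bound for Mixture-Greedy separates into a probabilistic fact about all sampling rules and a deterministic fact about entropy maximizers. Klein's inequality and monotonicity of the logarithm suffice for the latter.

Like DF's analysis, ours assumes finite-dimensional features and exact minimization, and it does not charge regret for the warm start. We do not treat their extensions to quadratic scores or added fidelity terms. Under Assumption 2 alone, our bounds leave a gap between a necessary warm start of roughly $\sqrt T$ and a sufficient one of $T$.

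## Appendix A: Proof of Theorem 1

### A.1 Estimation error of an arbitrary sampling rule

**Lemma 1.** *For any rule that chooses $\alpha_t$ from the past, with probability at least $1-\delta$,*
$$\max_{t\le T}\xi_t\le\eta\qquad\text{and}\qquad\sum_{t=1}^T\sum_{i=1}^m\alpha_{t,i}\xi_{t,i}\le r\,(2\sqrt m+\eta)\sqrt T.\tag{4}$$

*Proof.* The variable $\|\widehat\Psi_{i,n}-\Psi_i\|$ has second moment at most $1/n$, and changing one sample changes it by at most $2/n$. By bounded differences, it exceeds $r/\sqrt n$ with probability at most $e^{-L}$. Exclude these events for all $i$ and all $M\le n<M+T$. Then $\xi_{t,i}\le r\,n_{t,i}^{-1/2}\le\eta$.

Let $Y_t=n_{t,I_t}^{-1/2}\in[0,M^{-1/2}]$. Its conditional mean given the past is $\sum_i\alpha_{t,i}n_{t,i}^{-1/2}$. At the $k$th pull of an arm after the warm start, $Y_t\le k^{-1/2}$. So if arm $i$ is pulled $N_i$ times in the $T$ rounds,
$$\sum_tY_t\le\sum_i2\sqrt{N_i}\le2\sqrt{mT}.$$
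By Azuma's inequality, except with probability $e^{-L}$, the sum of the conditional means exceeds $\sum_tY_t$ by at most $\sqrt{2TL/M}\le\eta\sqrt T$. This gives (4), with total failure probability at most $(mT+1)e^{-L}\le\delta$. ∎

### A.2 Entropy continuity and interiority

**Lemma 2.** *Let $\rho,\sigma$ be density matrices.*

*(a) $|H(\sigma)-H(\rho)|\le\sqrt d\,\log(1+T)\,\|\sigma-\rho\|_F+d/T$.*

*(b) Suppose $\rho$ maximizes $H$ on a convex set of density matrices containing $\sigma$. If $v$ is a unit vector with $v^\top\sigma v\ge a>0$, then $v^\top\rho v\ge(2d)^{-1/a}$.*

*Proof.* Let $(p_k,u_k)$ and $(q_l,w_l)$ be orthonormal eigensystems of $\sigma$ and of a matrix $R\succ0$. Sum the scalar inequalities $p_k\log q_l-p_k\log p_k\le q_l-p_k$ with weights $\langle u_k,w_l\rangle^2$. The result is Klein's inequality,
$$H(\sigma)+\operatorname{Tr}(\sigma\log R)\le\operatorname{Tr}R-1.$$
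Thus, for all density matrices $\rho,\sigma$ and all $\tau>0$,
$$-\operatorname{Tr}\bigl[\sigma\log(\rho+\tau I)\bigr]\ge H(\sigma)-d\tau,\qquad-\operatorname{Tr}\bigl[\rho\log(\rho+\tau I)\bigr]\le H(\rho),\tag{5}$$
where the second inequality holds eigenvalue by eigenvalue.

(a) Subtract the inequalities in (5) with $\tau=1/T$. Since $\rho-\sigma$ has trace zero,
$$H(\sigma)-H(\rho)\le\operatorname{Tr}\bigl[(\rho-\sigma)\log(I+T\rho)\bigr]+d/T.$$
Apply Cauchy–Schwarz with $\|\log(I+T\rho)\|_F\le\sqrt d\log(1+T)$, and then exchange $\rho$ and $\sigma$.

(b) For $0<s<1$, let $\rho_s=(1-s)\rho+s\sigma$ and $R=\rho_s+s^2I$. Maximality and (5) give
$$H(\rho)\ge H(\rho_s)\ge-\operatorname{Tr}(\rho_s\log R)\ge(1-s)H(\rho)-ds^2-s\operatorname{Tr}(\sigma\log R).$$
Hence
$$-\operatorname{Tr}(\sigma\log R)\le H(\rho)+ds\le\log d+ds.\tag{6}$$
Put $b=v^\top Rv>0$ and $A=I+vv^\top/b$. The PSD matrix $A^{1/2}RA^{1/2}$ has trace $c=2+ds^2$, so $R\preceq cA^{-1}$. By operator monotonicity,
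$$-\log R\succeq\log(1+1/b)\,vv^\top-(\log c)I.$$
Taking the trace against $\sigma$ and using (6) gives $a\log(1+1/b)\le\log(cd)+ds$. In particular, $b\ge(cd\,e^{ds})^{-1/a}$. As $s\downarrow0$, we have $b\to v^\top\rho v$ and $c\to2$. ∎

### A.3 The regret bound

Work on the event (4). At round $t$, write $\widehat S_i=\widehat\Psi_{i,n_{t,i}}$ and $\widehat S_\alpha=\sum_i\alpha_i\widehat S_i$. These are density matrices, and $\|\widehat S_\alpha-S_\alpha\|_F\le\xi_t\le\eta$ for every $\alpha$. By (1) and Lemma 2(a),
$$\mathrm{Reg}_T\le2d+2\sqrt d\,\log(1+T)\sum_t\xi_t.\tag{7}$$

For (i), the matrix $\widehat S_{\alpha_t}$ maximizes entropy on the convex hull of the $\widehat S_i$, and $v_i^\top\widehat S_iv_i\ge\nu_0-\eta>0$. Lemma 2(b) and Assumption 2 give
$$(2d)^{-1/(\nu_0-\eta)}\le v_i^\top\widehat S_{\alpha_t}v_i\le v_i^\top S_{\alpha_t}v_i+\eta\le\alpha_{t,i}+\varepsilon_0+\eta.$$
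Thus $\alpha_{t,i}\ge\gamma$ for every $i$, and so $\gamma\xi_t\le\sum_i\alpha_{t,i}\xi_{t,i}$. Since $\eta<1$, (4) yields $\sum_t\xi_t\le3r\sqrt{mT}/\gamma$.

For (ii), we simply have $\sum_t\xi_t\le T\eta\le r\sqrt T$.

Substitute these bounds into (7), and use $r\le\sqrt2(1+\sqrt L)$ and $\log(1+T)\le1+\log T$. This gives (2) with the stated constants. ∎

## Appendix B: Proof of Theorem 2

Use the statistic $\Psi(z)=(z/B,\,zz^\top/B^2)/\sqrt2$. Let $Q_\alpha=\Sigma_\alpha+\mu_\alpha\mu_\alpha^\top$ be the second moment of the mixture. As DF observe, the terms $\|\mu_\alpha\|^2$ cancel, leaving
$$F(\alpha)=\operatorname{Tr}Q_\alpha-2\mu_0^\top\mu_\alpha-2h(\Sigma_\alpha)+\|\mu_0\|^2+\operatorname{Tr}\Sigma_0.$$
With $u=\sqrt2\,\xi_t$, the empirical moments at round $t$ satisfy
$$\|\widehat\mu_\alpha-\mu_\alpha\|\le Bu,\qquad\|\widehat Q_\alpha-Q_\alpha\|_F\le B^2u,\qquad\|\widehat\Sigma_\alpha-\Sigma_\alpha\|_F\le3B^2u.$$
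Put $\theta=3B^2u/\nu$. Since $\Sigma_\alpha\succeq\sum_i\alpha_i\Sigma_i\succeq\nu I$ and $\widehat\Sigma_\alpha\succeq0$,
$$\max\{0,1-\theta\}\,\Sigma_\alpha\preceq\widehat\Sigma_\alpha\preceq(1+\theta)\Sigma_\alpha.$$
The function $h$ is monotone and homogeneous of degree $1/2$, so $|h(\widehat\Sigma_\alpha)-h(\Sigma_\alpha)|\le\theta h(\Sigma_\alpha)$. Also, $h(\Sigma_\alpha)$ is the trace norm of $\Sigma_\alpha^{1/2}\Sigma_0^{1/2}$, and hence is at most $\sqrt{\operatorname{Tr}\Sigma_\alpha\operatorname{Tr}\Sigma_0}\le B^2$. Therefore
$$\sup_\alpha|\widehat F_t(\alpha)-F(\alpha)|\le\sqrt d\,B^2u+2B^2u+2\theta B^2=K\xi_t.$$

We finish with DF's margin argument. On the event (4), inequality (1) bounds the regret of round $t$ by $2K\xi_t\le2K\eta<\Delta_0$. Assumption 3 then forces $\min_i\alpha_{t,i}>\gamma_0$. Since $\eta<1$, (4) gives
$$\mathrm{Reg}_T\le2K\sum_t\xi_t\le\frac{6Kr\sqrt{mT}}{\gamma_0}\le\frac{9K\sqrt m}{\gamma_0}(1+\sqrt L)\sqrt T.\qquad∎$$

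## Appendix C: Proof of Proposition 1

This example is not used in the upper bounds. Let the features be the standard basis vectors $u_1,\dots,u_{242}$, so that $H$ is Shannon entropy. For $M>1024$, give the two arms the distributions
$$p=(2^{-5},\,2^{-1},\,\underbrace{2^{-9},\dots,2^{-9}}_{240}),\qquad q=(x,\,1-x,\,0,\dots,0),\qquad x=\tfrac{31}{32}+M^{-1/2}.$$
Assumption 2 holds with $v_1=u_2$ and $v_2=u_1$.

**Ignoring arm 2 is costly.** Let $f(s)=H((1-s)p+sq)$. Its derivative at zero is
$$g(p,x):=-x\log p_1-(1-x)\log p_2-H(p).$$
Since $H(p)=\frac{39}8\log2$, we have $g(p,y)=4(y-\frac{31}{32})\log2$ for every $y$. For $0\le s\le1/2$,
$$f''(s)=-\sum_k\frac{(q_k-p_k)^2}{(1-s)p_k+sq_k}\ge-2^{11}.$$
Evaluating at $s=2^{-11}g(p,x)$ gives
$$\max_s f(s)-f(0)\ge2^{-12}g(p,x)^2=\frac{(\log2)^2}{256M}.\tag{8}$$

**Arm 2 is ignored with constant probability.** Let $\widehat p_n$ be the empirical distribution of the first $n$ samples of arm 1. The sequence $\|\widehat p_n-p\|_2^2$ is a nonnegative reverse submartingale, with mean at most $1/M$ at $n=M$. Doob's maximal inequality therefore gives probability at least $3/4$ to the event
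$$E_1=\Bigl\{\sup_{n\ge M}\|\widehat p_n-p\|_2\le2/\sqrt M\Bigr\}.$$
The function $g$ is smooth near the fixed positive vector $p$. So there is an absolute constant $K_0$ such that, for large $M$ and on $E_1$, every $\widehat p_n$ with $n\ge M$ has positive entries and satisfies
$$|g(\widehat p_n,y)-g(p,y)|\le K_0/\sqrt M\qquad\text{for all }y\in[0,1].$$

Let $\widehat x$ be the warm-start estimate of $x$, and define
$$E_2=\bigl\{g(p,\widehat x)<-K_0/\sqrt M\bigr\}=\Bigl\{\sqrt M(\widehat x-x)<-1-\frac{K_0}{4\log2}\Bigr\}.$$
This event is independent of $E_1$. Since $x\to31/32$, the central limit theorem for binomial variables shows that its probability has a positive limit as $M\to\infty$.

On $E_1\cap E_2$, as long as arm 2 has not been pulled after the warm start, the empirical entropy has derivative $g(\widehat p_n,\widehat x)<0$ at $s=0$. By concavity, $s=0$ is its unique maximizer. By induction arm 2 is never pulled, and (8) applies in every round. ∎
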